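# Weakly Efficient Sets of Pseudoconvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the weakly efficient sets of vector optimization problems (VOP) whose objective is continuous and, at every point, MP pseudoconvex in the sense of Huang, Li and Wu. Every compact subset of $R^n$ that is star-shaped about an interior point is shown to be the weakly efficient set of an unconstrained problem of this kind with $n+1$ smooth objectives. For every $n\ge2$, some such set cannot be obtained with $n$ objectives. With two objectives, both components must be MP pseudoconvex outside the unconstrained weakly efficient set. With three, a locally Lipschitz example in the plane has a weakly efficient set that is not homeomorphic to that of any finite family of continuous quasiconvex objectives on a compact convex set.

**Keywords** Vector optimization problem · Weakly efficient set · MP pseudoconvexity · Star-shaped set · Number of objectives

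## 1 Introduction

Let $X$ be a real Banach space and let $R^n$ be the $n$-dimensional Euclidean space. For $c,c'\in R^L$, we write $c\le c'$ if $c_l\le c'_l$ for all $l$, and $c<c'$ if $c_l<c'_l$ for all $l$. The segment joining $x,y\in X$ is denoted by $[x,y]$. We consider the problem

$$\text{(VOP)}\qquad \min\ F(x),\qquad \text{s.t.}\quad x\in K,$$

where $F=(f_1,\dots,f_L)^T:X\to R^L$ is continuous and $K\subseteq X$ is nonempty, closed and convex. We say that $y$ dominates $x$ if $F(y)<F(x)$. The points of $K$ dominated by no point of $K$ form the weakly efficient set $E_w$, which is closed. We say that (VOP) has compact sections if

$$K_c=\{x\in K:F(x)\le c\}$$

is compact for every $c\in R^L$. This holds, in particular, when $K$ is compact.

Huang, Li and Wu [1] used the Michel-Penot (MP) derivative [2] to extend the optimality conditions of Ye [3] to vector problems. Their sufficient conditions rest on a pseudoconvexity property of the map $F$ as a whole, which follows from the pseudoconvexity of each component [1, Proposition 2.2]. Vector notions of this type for differentiable maps appear earlier; see [4].

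Under componentwise assumptions, much is known about solution sets. Warburton [5] proved that $E_w$ is connected for continuous quasiconvex objectives on a compact convex set. Benoist [6] and Huy and Yen [7] obtained contractibility theorems under strict quasiconvexity. Hamada et al. [8] showed that the Pareto set of a smooth strongly convex problem is a topological simplex under a rank condition. These results do not cover the class in [1], whose components need not be quasiconvex. We know of no earlier theorem for this class that realizes prescribed nonconvex solution sets or bounds the number of objectives they require.

Our aim is to find how complicated the solution sets in this class can be, and how much the vector assumption adds to the componentwise one. In Sect. 2, we show that $E_w$ remains connected when the sections are compact. We then prove that, for $n\ge2$, exactly $n+1$ objectives are needed to realize all compact subsets of $R^n$ that are star-shaped about an interior point. In Sect. 3, we prove a converse of [1, Proposition 2.2] for two objectives and show that three objectives produce a new topological type of solution set. Pseudoconvexity is assumed at every point of $X$. We do not claim a description of all possible weakly efficient sets.

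## 2 Weakly Efficient Sets for (VOP)

This section gives restrictions on $E_w$, a realization theorem and a matching lower bound. We begin with the definitions.

**Definition 2.1** (See [2]) The MP directional derivative of $h:X\to R$ is

$$h^\diamond(x,d)=\sup_{z\in X}\limsup_{t\downarrow0}\frac{h(x+t(d+z))-h(x+tz)}{t}.$$

It majorizes the upper Dini derivative $h'_+(x,d)$. As a function of $d$, it vanishes at $0$, is positively homogeneous, and is subadditive where it is less than $+\infty$. We define $F^\diamond$ componentwise.

**Definition 2.2** (See [1, Definition 2.10]) The map $F$ is MP pseudoconvex at $x$ if, for all $y\in X$,

$$F(y)<F(x)\quad\Longrightarrow\quad F^\diamond(x,y-x)<0.$$

It is MP pseudoconvex on $X$ if this holds at every $x\in X$. The case $L=1$ defines the scalar notion.

**Remark 2.1** The implication is vacuous at an unconstrained weakly efficient solution. Imposing it only at such solutions would therefore put no restriction on the set they form.

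**Lemma 2.1** *Let $F$ be MP pseudoconvex on $X$ and let $F(y)<F(x)$. Then, the following statements hold:*

(i) *If $w\in[x,y]$, $w\ne x$ and $F>F(y)$ on $[x,w]$, then $F(w)<F(x)$.*

(ii) *$F(x+\tau(x-y))>F(x)$ for every $\tau>0$.*

*In particular, $x$ is a limit of points that dominate it and of points that it dominates.*

*Proof* The set of $\rho>0$ with $F(y+\rho(x-y))>F(y)$ is open. On each of its component intervals, every $f_l$ has a negative upper Dini derivative in the direction of $y$. Being continuous, $f_l$ is strictly increasing in $\rho$ there. Hence, the interval containing $1$ has no finite right endpoint. Both statements follow. □

The next proof adapts the usual deformation argument of critical point theory.

**Theorem 2.1** Connectedness for (VOP). *Let $F$ be MP pseudoconvex on $X$ and let (VOP) have compact sections. Then:*

(i) *If $a,a'\in E_w$ and $[a,a']\subseteq K_c$, then $a$ and $a'$ lie in one component of $E_w\cap K_c$.*

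(ii) *$E_w$ is nonempty and connected. If it is compact, it can be contracted to a point within each of its neighborhoods.*

*Proof* A minimizer of $\sum_l f_l$ on a nonempty section belongs to $E_w$. Fix such a section $K_c$ and a neighborhood $U$ of $E_w\cap K_c$. The function

$$m(x)=\max_{y\in K_c}\min_l\,(f_l(x)-f_l(y)),\qquad x\in K_c,$$

is continuous and nonnegative, and its zero set is $E_w\cap K_c$. Choose $\delta>0$ with $\{m<\delta\}\subseteq U$.

For each $z$ with $m(z)\ge\delta$, choose $y_z\in K_c$ and $\eta_z>0$ such that $F>F(y_z)$ on the open ball $B(z,2\eta_z)$. Choose a continuous $\rho_z:X\to[0,1]$, positive exactly on $B(z,\eta_z)$, with $\rho_z(x)\|y_z-x\|<\eta_z$. By Lemma 2.1(i), the map

$$x\mapsto x+\rho_z(x)(y_z-x)$$

sends $K_c$ into itself, strictly decreases $F$ on $K_c\cap B(z,\eta_z)$, and fixes the other points.

Finitely many balls $B(z,\eta_z)$ cover $\{m\ge\delta\}$. The composition of the corresponding maps never increases $m$. By compactness, it decreases $m$ by at least a fixed positive amount on $\{m\ge\delta\}$. Some iterate $\Phi$ therefore maps $K_c$ into $U$ and fixes $E_w\cap K_c$ pointwise.

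In (i), the path $\Phi([a,a'])$ joins $a$ to $a'$ in $U$. Since $U$ is an arbitrary neighborhood of the compact set $E_w\cap K_c$, this proves (i) and hence the connectedness of $E_w$. If $E_w$ is compact, its convex hull lies in some $K_c$. A straight-line contraction followed by $\Phi$ completes the proof. □

**Definition 2.3** A set $S$ is star-shaped about $x_0\in S$ if $[x_0,x]\subseteq S$ for all $x\in S$.

We now show that solution sets can be geometrically very irregular. No assumption is made on the boundary of $S$, and $S$ need not be locally connected. Let $\Sigma$ denote the unit sphere of $R^n$.

**Theorem 2.2** Realization with $n+1$ Objectives. *Let $S\subseteq R^n$ be compact and star-shaped about an interior point. Then, there is a $C^\infty$ map $F:R^n\to R^{n+1}$, MP pseudoconvex on $R^n$, such that (VOP) with $K=R^n$ has compact sections and $E_w=S$.*

*Proof* After translating and scaling, $S$ is star-shaped about $0$ and contains the closed ball of radius $2$. Choose $R$ with $S\subseteq B(0,R-2)$ and put $\kappa=110n^2R$.

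*Step 1: Construction.* Let $b$ vanish on $(-\infty,0]$ and satisfy $b'(r)=\exp(\kappa r-1/r)$ for $r>0$. Then, $b$ is smooth and $b''>\kappa b'>0$ on $(0,\infty)$. Put $\psi(r)=Mb(r-R+2)$, with $M$ so large that $\psi'(R)\ge2n$.

Since $S$ is closed and star-shaped, its complement is a countable union of sets $\{ru:u\in U_k,\ r>r_k\}$, where $U_k$ is open in $\Sigma$ and $r_k\ge2$. Choose smooth functions $a_k\ge0$ on $\Sigma$, positive exactly on $U_k$. Let $\zeta\ge0$ be smooth, equal to $1$ on $[0,R-1]$ and to $0$ on $[R,\infty)$. For $r\ge0$ and $u\in\Sigma$, set

$$\theta(ru)=\zeta(r)\sum_k\epsilon_k\,a_k(u)\,b(r-r_k),\qquad \varphi(x)=\psi(\|x\|)+\theta(x).$$

We take the $\epsilon_k>0$ so small that $\theta$ is smooth and the following properties hold:

$$\|D\theta\|\le\frac1{4R},\qquad \|D^2\theta\|\le\frac1{4R},\tag{1}$$

$$\partial_r^2\varphi\ge\kappa\,\partial_r\varphi\ge0\ \text{ on every ray from }0,\qquad \partial_r\varphi>0\ \text{ outside }S.\tag{2}$$

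For $r\le R-1$, (2) follows from the properties of $b$. For $R-1\le r\le R$, it holds for small $\theta$ because $\psi'$ and $\psi''-\kappa\psi'$ have positive lower bounds. For $r\ge R$, we have $\theta=0$. Note that $\varphi$ is nonnegative and coercive, and that it vanishes exactly on $S$.

Let $G(ru)=\gamma(r)u$, where $\gamma$ is smooth, $0\le\gamma\le1$, $\gamma=0$ near $0$ and $\gamma=1$ on $[1,\infty)$. Let $p_1,\dots,p_{n+1}$ be the vertices of a regular simplex with center $0$ and inradius $1$. Thus,

$$\sum_lp_l=0,\qquad\|p_l\|=n,\qquad\max_l\langle p_l,z\rangle\ge\|z\|\quad\text{for all }z.$$

Define

$$f_l(x)=\varphi(x)+\langle p_l,G(x)\rangle,\qquad l=1,\dots,n+1.$$

Since $\sum_lf_l=(n+1)\varphi$, the sections are compact and $S\subseteq E_w$. Outside $S$, a short step towards $0$ leaves $G$ unchanged and decreases $\varphi$. Hence, $E_w=S$.

*Step 2: Position of a dominating point.* Let $F(y)<F(x)$. Write $x=ru$ and $y=\rho v$ with $u,v\in\Sigma$. Since $x\notin S$, we have $r>2$. Put

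$$\tau=r-\rho,\qquad\delta=\|v-u\|,\qquad\mu=\|G(y)-G(x)\|,\qquad\Delta=\varphi(ru)-\varphi(\rho u).$$

We have $1-\gamma(\rho)\le\mu$, and so $\delta\le2\mu$. By (1) and the support of $\theta$, $|\varphi(y)-\varphi(\rho u)|\le\delta/4$. Dominance now gives

$$\mu<\varphi(x)-\varphi(y)\le\Delta+\mu/2.$$

Therefore,

$$\mu<2\Delta,\qquad\delta<4\Delta,\qquad\tau>0.\tag{3}$$

By (2), $\partial_r\varphi((r-t)u)\le e^{-\kappa t}\partial_r\varphi(x)$ for $0\le t\le\tau$. Integrating and using $z/(1-e^{-z})\ge1+z/2$ for $z>0$, we obtain

$$\tau\,\partial_r\varphi(x)\ge\Delta(1+\kappa\tau/2).\tag{4}$$

*Step 3: Comparison of remainders.* Put

$$P=\varphi(y)-\varphi(x)-D\varphi(x)(y-x),\qquad Q=G(y)-G(x)-DG(x)(y-x).$$

Splitting $y-x$ at the point $\rho u$ gives

$$P=\big(\tau\,\partial_r\varphi(x)-\Delta\big)+\tfrac12\psi'(r)\rho\delta^2+\big(\theta(y)-\theta(\rho u)-D\theta(x)(y-\rho u)\big).$$

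The last bracket vanishes if $\rho>R$. Otherwise, (1) bounds its absolute value by $\delta(\tau+\rho\delta)/4$.

Next,

$$DG(x)(y-x)=\frac\rho r\,(v-\langle u,v\rangle u)=\frac\rho r\Big(v-u+\frac{\delta^2}2u\Big).$$

If $\rho\ge1$, then $\mu=\delta$ and $\|Q\|\le\mu\tau+\rho\delta^2/2$. If $\rho<1$, then $\tau>1$ and $\|Q\|\le\mu+\delta\le3\mu\tau$. With (3) and (4), these estimates yield

$$P-n\|Q\|\ge\Big(\frac\kappa2-7n\Big)\Delta\tau+\Big(\frac{\psi'(r)}2-n\Big)\rho\delta^2.\tag{5}$$

The right-hand side is nonnegative if $\psi'(r)\ge2n$. Otherwise, $\rho<r<R$ and $\partial_r\varphi(x)\le3n$, so (3) and (4) give $\delta<4\Delta\le12n\tau$. Then,

$$n\rho\delta^2\le48n^2R\,\Delta\tau\le(\kappa/2-7n)\Delta\tau,$$

and the right-hand side of (5) is again nonnegative. Consequently, for every $l$,

$$Df_l(x)(y-x)=f_l(y)-f_l(x)-P-\langle p_l,Q\rangle\le f_l(y)-f_l(x)<0.$$

Thus, $F$ is MP pseudoconvex on $R^n$. □

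The word "interior" cannot be omitted, however many objectives are allowed.

**Example 2.1** Let $C$ be the Cantor set and let $S=\{t(\sigma,1):\sigma\in C,\ 0\le t\le1\}$. Suppose that $E_w=S$ for a problem with $K=X=R^2$ satisfying the assumptions of Theorem 2.1.

A compact connected subset of $S$ containing nonzero points $a,a'$ of different rays contains $[0,a]$. Letting $a'\to a$ in Theorem 2.1(i), we get $F(y)\le F(a)$ for all $a\in S$ and $y\in[0,a]$. Since the sections are compact, every $x\notin S$ is dominated by a point of $S$, and hence by $0$.

There are distinct points $a=(\sigma,1)$ and $a'=(\sigma',1)$ of $S$ with the same index set

$$J=\{l:f_l(a)=f_l(0)\}=\{l:f_l(a')=f_l(0)\}.$$

Take $y\in(0,a']$ close to $0$. Then, $f_l(y)=f_l(0)$ for $l\in J$, and $f_l(y)<f_l(a)$ for $l\notin J$. Thus, $y$ dominates every $x\notin S$ close to $a$. Such an $x$ can be chosen on $[y,a]$. Lemma 2.1(ii) then shows that $a$ is dominated, a contradiction.

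For the lower bound, we use Hopf's extension of the Borsuk-Ulam theorem.

**Lemma 2.2** (See [9]) *Let $n\ge2$, let $g:\Sigma\to R^{n-1}$ be continuous and let $0<\alpha\le\pi$. Then, $g$ takes the same value at two points whose angular distance is $\alpha$.*

**Theorem 2.3** Lower Bound on the Number of Objectives. *For each $n\ge2$, there is a smooth function $\varrho:\Sigma\to[1,3]$ with the following property. If $F:R^n\to R^L$ is continuous and MP pseudoconvex on $R^n$, and its unconstrained weakly efficient set is*

$$S=\{ru:u\in\Sigma,\ 0\le r\le\varrho(u)\},$$

*then $L\ge n+1$.*

*Proof* We first divide $\Sigma$ into small cells whose boundaries contain no arcs of great circles. Tile a large cube of $R^{n-1}$, centered at $0$, by small cubes whose face hyperplanes avoid $0$. Transfer the small cubes to $\Sigma$ by inverse stereographic projection, and take the closure of the remaining part of $\Sigma$ as one more cell. Every cell is a closed topological ball, and we can make all their diameters less than $1/10$.

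The union $Z$ of the cell boundaries lies in finitely many affine hyperplanes of $R^n$ that avoid $0$. Hence, it meets each great circle in a finite set. By compactness, there is $\eta>0$ such that every great circle arc of length $1/4$ contains a point at distance more than $\eta$ from $Z$. Let

$$V=\{u\in\Sigma:\operatorname{dist}(u,Z)\ge\eta/2\}.$$

Choose $\varrho$ equal to $1$ outside $V$ and equal to $3$ where $\operatorname{dist}(u,Z)\ge\eta$.

Select one interior point in each cell, with no two of them orthogonal. A homeomorphism of a cell that fixes its boundary can squeeze the part of $V$ in that cell into any neighborhood of the selected point. We thus obtain a homeomorphism $h$ of $\Sigma$, preserving each cell, such that $h^{-1}(V)$ contains no orthogonal pair.

Suppose now that $L\le n$. Apply Lemma 2.2 with $\alpha=\pi/2$ to $(f_1-f_L,\dots,f_{L-1}-f_L)\circ h$, padded with zeros. The images $a,b\in\Sigma$ under $h$ of the resulting orthogonal points satisfy $|\langle a,b\rangle|\le1/5$, and we may assume that $a\notin V$. All coordinates of $F(a)-F(b)$ are equal. Since $a,b\in E_w$, it follows that $F(a)=F(b)$.

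We claim that

$$a+t(a-b)\notin\operatorname{int}S,\qquad t\ge0.\tag{6}$$

The points $x_k=(1+1/k)a$ lie outside $S$. By Lemma 2.1(ii), there are unit vectors $d_k$ such that $F(x_k+\tau d_k)>F(x_k)$, and so $x_k+\tau d_k\notin S$, for all $\tau>0$. A cluster point $d$ of $(d_k)$ satisfies

$$F(a+\tau d)\ge F(a),\qquad\|a+\tau d\|\ge1,\qquad\tau>0.$$

Thus, $\langle a,d\rangle\ge0$ and in fact $\|a+\tau d\|>1$. As $a\notin V$, the point $a+\tau d$ lies outside $S$ for small $\tau>0$. Lemma 2.1 therefore supplies points $x$ arbitrarily close to $a$ with $F(x)>F(a)=F(b)$. For these points, Lemma 2.1(ii) gives $x+t(x-b)\notin S$ for all $t\ge0$. Letting $x\to a$ proves (6).

On the other hand, the points $a+t(a-b)$ with $0\le t\le1/2$ have norms between $1$ and $2$. Their directions cover a great circle arc of length at least $\arctan(\sqrt{24}/16)>1/4$. One of these directions has $\varrho=3$, so the corresponding point is interior to $S$. This contradicts (6). □

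## 3 Vector and Componentwise Pseudoconvexity for (VOP)

In this section, we compare Definition 2.2 with assumptions on the individual objectives. We first characterize it for $L=2$.

**Theorem 3.1** Two Objectives. *Let $K=X$ and let $F=(f_1,f_2)^T$ be continuous. Then, $F$ is MP pseudoconvex on $X$ if and only if both $f_1$ and $f_2$ are MP pseudoconvex at every point of $X\setminus E_w$.*

*Proof* Sufficiency is immediate from Definition 2.2. For necessity, it is enough to treat $f_1$. We first show that

$$x\notin E_w,\quad f_1(y)<f_1(x)\quad\Longrightarrow\quad(f_1)'_+(x,y-x)\le0.\tag{7}$$

Let $w$ be the last point of $[x,y]$ with $f_1(w)\ge f_1(x)$, so that $f_1(w)=f_1(x)$. If $w=x$, then (7) is clear. Otherwise, $y=w+\tau(w-x)$ for some $\tau>0$.

Suppose that $f_2(w)\ge f_2(x)$. Choose $x_k\to x$ with $F(x_k)<F(x)\le F(w)$. Lemma 2.1(ii) gives $f_1(w+\tau(w-x_k))>f_1(w)$. In the limit, $f_1(y)\ge f_1(x)$, which is false. Hence, $f_2(w)<f_2(x)$, and the points of $(w,y]$ near $w$ dominate $x$. Definition 2.2 now yields (7).

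Fix $x,y$ as in (7) and let $z$ dominate $x$. For small $\eta>0$, the vector $d=y-x-\eta(z-x)$ satisfies $f_1(x+d)<f_1(x)$. By continuity, (7) applies to the pair $x',x'+d$ for all $x'$ near $x$. Thus, $f_1$ is nonincreasing in the direction $d$ near $x$, and $f_1^\diamond(x,d)\le0$. Finally,

$$f_1^\diamond(x,y-x)\le f_1^\diamond(x,d)+\eta f_1^\diamond(x,z-x)<0.\qquad\square$$

**Corollary 3.1** *Let $K=X$ and let $F=(f_1,f_2)^T$ be continuous and MP pseudoconvex on $X$. If $E_w$ has empty interior, then $f_1$ and $f_2$ are quasiconvex on $X$.*

*Proof* Otherwise, $f_l(x)>\max\{f_l(y),f_l(y')\}$ for some $l$ and some $x\in(y,y')$. After a small common translation of the three points, $x\notin E_w$. By Theorem 3.1, $f_l^\diamond(x,\cdot)$ is negative in two opposite directions. This contradicts subadditivity. □

The map $F=(g,-g)^T$, with $g$ any continuous function, shows that the condition on $E_w$ is needed.

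We next give a topological obstruction to realization by quasiconvex objectives.

**Proposition 3.1** *Let $f_1,\dots,f_L$ be continuous and quasiconvex on $K$, and let (VOP) have compact sections. Then, for every $v\in E_w$, the set $E_w\setminus\{v\}$ has at most $L+2^{L+1}$ components.*

*Proof* The set $E_w\cap K_c$ is the weakly efficient set of $F$ on the compact convex set $K_c$. It is connected, as in [5]. Indeed, it is the union over $c'\in R^L$ of the convex sets of minimizers of $\max_l(f_l-c'_l)$ on $K_c$, and these sets depend upper semicontinuously on $c'$.

Taking for $c$ the coordinatewise maximum of two values of $F$, we see that $\{x\in E_w:f_l(x)<f_l(v)\}$ is connected for each $l$. These sets account for at most $L$ components.

Choose a point $x$ in each remaining component. Then, $F(x)\ge F(v)$, and $K_{F(x)}$ is a convex subset of $E_w$ containing $[v,x]$. Put $J(x)=\{l:f_l(x)=f_l(v)\}$. If another chosen point $x'$ has $J(x')=J(x)$, quasiconvexity and continuity show that $K_{F(x)}$ contains the points of $(v,x']$ near $v$. Hence, $K_{F(x)}$ meets the component of $x'$. A convex set with one point removed has at most two components, so each index set occurs at most twice. □

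For MP pseudoconvex maps, there is no such bound even when $L=3$. The construction uses the following standard facts.

**Lemma 3.1** (See [10, Sects. 2.3 and 2.8]) *For a locally Lipschitz function, $h^\diamond$ is at most the Clarke directional derivative. Moreover:*

(i) *The maximum of a compactly parametrized family of $C^1$ functions on $R^n$, with jointly continuous values and gradients, is locally Lipschitz. Its Clarke directional derivative is the maximum of the directional derivatives of the active members.*

(ii) *The Clarke subdifferential of a minimum of finitely many continuous convex functions lies in the convex hull of the subdifferentials of the active members.*

Write $x=(s,t)\in R^2$. For $j\ge1$, put

$$\sigma_j=2^{-j},\qquad w_j=\sigma_j/1000,\qquad\epsilon_j=10w_j,$$

and let

$$A=[-3,3]\setminus\bigcup_j(\sigma_j-2w_j,\ \sigma_j+2w_j).$$

For $2\le p\le9$, define

$$h_p(u)=\exp\big(-(\ln(e+1/u))^p\big)\quad(u>0),\qquad h_p(u)=0\quad(u\le0).$$

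The functions $h_p(u)$ and $h_p'(u)$ are jointly continuous in $(p,u)$. For $u>0$, we have $h'_p(u)>0$, and $h_p(u)$ decreases with $p$.

As $t\downarrow0$, both $\ln(e+1/t^3)$ and $\ln(e+1/(5t))$ tend to infinity, and their ratio tends to $3$. We can therefore choose $r_j>0$ with $12r_j\le w_j$, $2r_{j+1}\le r_j$ and

$$h_{p+w_j}(5t)<h_p(t^3),\qquad2\le p\le8,\quad0<t\le2r_j.\tag{8}$$

The first two objectives are

$$f_1(x)=\max\Big\{h_9(\|x\|),\ \max_{a\in A}h_{5-a}(s-at)\Big\},\qquad f_2(x)=\max\Big\{h_9(\|x\|),\ \max_{a\in A}h_{5+a}(at-s)\Big\}.$$

Their purpose is to force a dominating point to have nearly the same slope as $x$, unless it is very close to $0$.

**Lemma 3.2** *Let $x=(\sigma t,t)$ with $|\sigma|\le2$ and $0<t\le2r_j$. If $j\ge2$, assume also that $\sigma\le3\sigma_j$. Then:*

(i) *The term $h_9(\|x\|)$ is inactive in $f_1$ and $f_2$ at $x$. The active values of $a$ lie in $(\sigma-\epsilon_j,\sigma)$ for $f_1$ and in $(\sigma,\sigma+\epsilon_j)$ for $f_2$.*

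(ii) *If $y=(s',t')$ satisfies $f_1(y)<f_1(x)$ and $f_2(y)<f_2(x)$, then*

$$|s'-\sigma t'|<\epsilon_j(t-t'),\tag{9}$$

$$|s'-\sigma t'|<\epsilon_j|t'|+t^3,\qquad t'>-t^3/w_j.\tag{10}$$

*Proof* The gaps of $A$ within distance $\epsilon_j$ of $\sigma$ have length at most $8w_j$. So there are

$$a_-\in A\cap[\sigma-9w_j,\sigma-w_j],\qquad a_+\in A\cap[\sigma+w_j,\sigma+9w_j].$$

(i) The terms of $f_1(x)$ with $a\ge\sigma$ vanish. The term with $a=a_-$ is at least $h_{5-a_-}(t^3)$. By (8), this exceeds $h_{5-a_-+w_j}(5t)$, which majorizes $h_9(\|x\|)$ and every term with $a\le\sigma-\epsilon_j$. The argument for $f_2$ is symmetric.

(ii) An active $a$ for $f_1$ gives $s'-at'<(\sigma-a)t$, that is,

$$s'-\sigma t'<(\sigma-a)(t-t').$$

An active $a'$ for $f_2$ gives $\sigma t'-s'<(a'-\sigma)(t-t')$. Adding these inequalities shows that $t'<t$, and (9) follows.

By (8),

$$h_{5-a_+}(s'-a_+t')\le f_1(y)<f_1(x)\le h_{5-\sigma}(5t)<h_{5-a_+}(t^3).$$

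Hence, $s'-a_+t'<t^3$. Similarly, $a_-t'-s'<t^3$. These two inequalities and their sum give (10). □

**Theorem 3.2** Three Objectives. *There is a locally Lipschitz map $F:R^2\to R^3$, MP pseudoconvex on $R^2$, such that (VOP) with $K=R^2$ has compact sections and*

$$E_w=\bigcup_{j\ge1}\{(\sigma_jt,t):0\le t\le r_j\}.\tag{11}$$

*This compact set has empty interior. It is not homeomorphic to the weakly efficient set of any (VOP) with compact sections and finitely many continuous quasiconvex objectives, in any Banach space.*

*Proof* Removing $0$ from the set in (11) leaves infinitely many components. The last assertion thus follows from Proposition 3.1, and it remains to construct $F$.

*Step 1: The third objective.* Take $f_1,f_2$ as above. Define the convex functions

$$q_0(x)=\max\{t,|s|-t\},\qquad q_j(x)=|s-\sigma_jt|+\chi_j(t)\quad(j\ge1),$$

where

$$\chi_j(t)=t^2-w_jt+3\max\{t-r_j,0\}.$$

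Set $f_3=\inf_{j\ge0}q_j$ for $t\ge0$ and $f_3=q_0$ for $t\le0$. The two formulas agree at $t=0$.

For $t>0$ and $j\ge1$, we have $q_j>q_0$ outside the triangle

$$T_j=\{(s,t):|s|<2t,\ t<2r_j\}.$$

It follows that $f_3=q_0$ outside $T_1$, and that near each $x\ne0$ the function $f_3$ is a minimum of finitely many $q_j$. It is locally Lipschitz and coercive, so the sections are compact. Moreover, $F(0)=0$ and

$$f_3(s,t)\ge|s|-t\qquad\text{on }R^2.\tag{12}$$

If $t>0$ and $q_j$ is active at $x=(\sigma t,t)$ for some $j\ge1$, then Lemma 3.2 applies with this $j$. Indeed, $x\in T_j$; and if $j\ge2$ and $\sigma>3\sigma_j$, we would have

$$q_{j-1}(x)\le(\sigma-2\sigma_j)t<(\sigma-\sigma_j-w_j)t\le q_j(x).$$

*Step 2: Pseudoconvexity.* Let $F(y)<F(x)$, with $x=(s,t)$ and $y=(s',t')$. Since $f_1\ge0$, we have $x\ne0$.

Each active term of $f_1$ or $f_2$ has the form $h_p\circ\ell$, where $\ell$ is linear or is the norm, $\ell(x)>0$ and $\ell(y)<\ell(x)$. Its derivative in the direction $y-x$ is negative. By Lemma 3.1(i), $f_l^\diamond(x,y-x)<0$ for $l=1,2$.

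For $f_3$, by Lemma 3.1(ii), it suffices to prove that

$$\langle\xi,y-x\rangle<0\tag{13}$$

for every subgradient $\xi$ of every active $q_j$ at $x$. If $t\le0$, then $f_3=q_0$ near $x$, and only $q_0$ has to be considered.

Suppose first that $q_0$ is active. We check its active linear pieces. For $\xi=(\pm1,-1)$, (12) gives

$$\langle\xi,y\rangle\le f_3(y)<f_3(x)=\langle\xi,x\rangle.$$

For $\xi=(0,1)$, we have $|s|\le2t$ and $f_3(x)=t$, and we need $t'<t$. If $t\le2r_1$, this follows from (9) with $j=1$. If $t>2r_1$, then either $y\in T_1$ or $t'\le q_0(y)=f_3(y)$, and both alternatives give $t'<t$.

Suppose next that $t>0$ and $q_j$ is active, $j\ge1$. Write $\sigma=s/t$, $\epsilon=\epsilon_j$ and $w=w_j$. A subgradient of $q_j$ at $x$ acts by

$$\langle\xi,y\rangle=\alpha(s'-\sigma_jt')+\beta t',$$

where $|\alpha|\le1$, $\alpha(s-\sigma_jt)=|s-\sigma_jt|$ and $\beta\in\partial\chi_j(t)$; in particular, $|\beta|\le4$. Since $\chi_j(t)-t^2$ is convex and vanishes at $0$,

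$$\langle\xi,x\rangle\ge q_j(x)+t^2.\tag{14}$$

If $\langle\xi,x\rangle\ge\epsilon t$, then (9) gives

$$\langle\xi,y-x\rangle=-\frac{t-t'}t\langle\xi,x\rangle+\alpha(s'-\sigma t')<0.$$

Otherwise, $q_j(x)<\epsilon t$ by (14). Then, $\chi_j(t)<\epsilon t$ and $|\sigma-\sigma_j|<2\epsilon$, so (10) yields

$$|s'-\sigma_jt'|<3\epsilon|t'|+t^3.\tag{15}$$

Two cases remain.

(a) Let $t'\ge t^3/w$. Then, $|s'-\sigma_jt'|<4\epsilon t'$. Since $0<t'<t$, convexity gives $\chi_j(t')<\epsilon t'$, and hence $q_j(y)<5\epsilon t'$. On the other hand, $q_0(y)\ge t'$ and

$$q_i(y)\ge(|\sigma_i-\sigma_j|-w_i-4\epsilon)t'\ge45\epsilon t',\qquad i\ge1,\ i\ne j.$$

Thus, $f_3(y)=q_j(y)$, and $\langle\xi,y-x\rangle\le q_j(y)-q_j(x)<0$.

(b) Let $t'<t^3/w$. By (10), $|t'|<t^3/w$, and (15) gives $\langle\xi,y\rangle<5t^3/w$. By (12), (14) and $t\le w/6$,

$$\langle\xi,x\rangle>f_3(y)+t^2>t^2-t^3/w\ge5t^3/w.$$

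This proves (13) in all cases. Hence, $F$ is MP pseudoconvex on $R^2$.

*Step 3: The weakly efficient set.* The origin minimizes $f_1$, so $0\in E_w$. At $x=(\sigma_jt,t)$ with $0<t\le r_j$, the function $q_j$ is active and has the subgradient $(0,2t-w_j)$, whose second coordinate is negative. A dominating point would satisfy $t'>t$ by (13) and $t'<t$ by (9). Thus, $x\in E_w$.

Now let $x$ lie outside the set in (11). If $f_3(x)>0$, then $0$ dominates $x$. Otherwise, $t>0$, some $q_j$ with $j\ge1$ is active, and $q_j(x)\le0$. This forces $|\sigma-\sigma_j|\le w_j$. By Lemma 3.2(i) and the definition of $A$, the active values of $a$ are at most $\sigma_j-2w_j$ for $f_1$ and at least $\sigma_j+2w_j$ for $f_2$. Therefore, $f_1$ and $f_2$ have negative derivatives in the direction

$$d=-\big(\sigma_j+w_j\operatorname{sign}(\sigma-\sigma_j),\ 1\big),$$

where $\operatorname{sign}0=0$.

If $\sigma\ne\sigma_j$, the derivative of $q_j$ in this direction is at most $-w_j-(2t-w_j)<0$. If $\sigma=\sigma_j$, then $t>r_j$, and the derivative is $-(2t-w_j+3)<0$. Since $f_3\le q_j$ near $x$, with equality at $x$, the point $x+\tau d$ dominates $x$ for small $\tau>0$. This proves (11). □

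**Remark 3.1** Among unconstrained MP pseudoconvex problems with compact sections and nowhere dense weakly efficient sets, three is the least number of objectives for which such an example exists. With two objectives, Corollary 3.1 makes both components quasiconvex, and the same argument applies to a single objective.

## References

1. Huang, N.J., Li, J., Wu, S.Y.: Optimality conditions for vector optimization problems. J. Optim. Theory Appl. **142**, 323–342 (2009)
2. Michel, P., Penot, J.-P.: A generalized derivative for calm and stable functions. Differ. Integral Equ. **5**, 433–454 (1992)
3. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
4. Cambini, R.: Some new classes of generalized concave vector-valued functions. Optimization **36**, 11–24 (1996)
5. Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. **40**, 537–557 (1983)
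6. Benoist, J.: Contractibility of the efficient set in strictly quasiconcave vector maximization. J. Optim. Theory Appl. **110**, 325–336 (2001)
7. Huy, N.Q., Yen, N.D.: Contractibility of the solution sets in strictly quasiconcave vector maximization on noncompact domains. J. Optim. Theory Appl. **124**, 615–635 (2005)
8. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. SIAM J. Optim. **30**, 2659–2686 (2020)
9. Hopf, H.: Eine Verallgemeinerung bekannter Abbildungs- und Überdeckungssätze. Port. Math. **4**, 129–139 (1944)
10. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley-Interscience, New York (1983)
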